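\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage[colorlinks]{hyperref}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\title{\LARGE Four Moments Are the Threshold for Efficient\\ Linear System Identification at the Gaussian Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

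\begin{abstract}
We study the estimation of a $d$-dimensional linear time-invariant system from $n$ observed transitions, when the process noise is isotropic with only $q>2$ moments and an adversary may replace a fraction $\eta$ of the states. Let $\delta$ be the failure probability and $\gamma=(d+\log(1/\delta))/n+\eta$. With Gaussian noise and no outliers, the optimal spectral-norm error is of order $\sqrt\gamma$. For stable systems observed along one or many trajectories, we give a polynomial-time algorithm with error $O(\gamma^{1-2/q})$ for $2<q\le4$. With four moments this is the Gaussian rate, with no extra dimensional or logarithmic factor. A multi-trajectory variant applies to every system matrix, stable or not, with universal constants. We then show that the number four marks a computational threshold. An exponential-time estimator has error $O(\sqrt\gamma)$ for every $q>2$. Assuming hardness of the planted sparse vector problem, no polynomial-time estimator achieves this for any $q<4$, even without outliers, and the exponent $1-2/q$ is optimal. Under the same assumption, the kurtosis must enter the error of efficient estimators, although it does not enter the statistically achievable rate.
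\end{abstract}

\section{Introduction}
A controller designed from data can be trusted only as far as the error bound on its model. For the linear time-invariant (LTI) system $x_{t+1}=Ax_t+w_t$ in $\R^d$, these bounds are well understood when the noise is Gaussian. From $n$ transitions of a stable system, least squares estimates $A$ in spectral norm to within $O(\sqrt{(d+\log(1/\delta))/n})$ with probability $1-\delta$, and this is optimal in the worst case~\cite{simchowitz,jedra}. Dimension and confidence enter additively, so failure probabilities as small as $e^{-d}$ cost only a constant factor. Least squares loses this property under heavy-tailed noise, and the survey~\cite{tsiamis} asks what can be achieved there.

Kanakeri and Mitra~\cite{km} took up this question for isotropic noise with four moments. From $N$ trajectories of length $T$, a fraction $\eta$ of which may be adversarial, their geometric median of least-squares estimates satisfies
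\begin{equation}\label{eq:km}
\|\hat A-A\|\le Cd^{3/2}\sqrt{\frac{\log(1/\delta)/N+\eta}{\lambda_{\min}(G_T)}},\qquad G_t=\sum_{j=0}^{t-1}A^j(A^j)^\top .
\end{equation}
They require $N\gtrsim d^2C_AC_w\log(1/\delta)$ and $\eta\lesssim1/(d^2C_AC_w)$, where $C_A$ is a condition number of the system and $C_w$ is the kurtosis of the noise. They ask whether the Gaussian bound can be matched, whether the kurtosis is unavoidable, and what can be done with one trajectory. Since a useful answer must be an algorithm that can be run, we are led to the following question. \emph{How many noise moments does a polynomial-time learner need in order to do as well as under Gaussian noise?} Our answer is four. Sufficiency is unconditional, and necessity rests on an average-case hardness conjecture.

\medskip\noindent\textbf{Related Work.} Finite-sample results for light-tailed noise include~\cite{dean,simchowitz,jedra}. Wang and Tsay~\cite{wang} estimate structured vector autoregressions under moment conditions. Yang and Shin~\cite{yang} treat stable systems with more than two noise moments from one trajectory, with bounds that deteriorate as the number of moments falls. Kim and Lavaei~\cite{kim} consider adversarial disturbances. Ruwanpathirana and Tyagi~\cite{tyagi} consider Gaussian noise and states corrupted at obliviously chosen times. They propose relaxations of least trimmed squares, and prove Frobenius-norm bounds for a penalized estimator. None of these works gives the additive Gaussian rate under heavy tails. Generic confidence boosting~\cite{hsu} does not give it either, because it multiplies $d$ by $\log(1/\delta)$.

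Results for independent samples suggest that the obstacle is computational. Gaussian rates are attainable in polynomial time for a mean in Euclidean norm~\cite{hopkins}, but the optimal estimators of a covariance in spectral norm~\cite{abdalla,rico} are not known to be efficient. At $\delta=2^{-d}$, the algorithm of Cherapanamjeri et al.~\cite{chkrt} has error $\tilde O(d^{3/4}/\sqrt n)$ under a certifiable eighth-moment condition, and they give evidence that median-of-means methods cannot do better. With a constant fraction of outliers, efficient covariance estimation appears to need about $d^2$ samples even for Gaussian data~\cite{dks,dhpt}. System identification is also a spectral-norm problem about second moments, so one might expect the same barriers. Our contributions show when they arise and when they do not.

$\bullet$ \textbf{The Gaussian Rate in Polynomial Time.} Theorem~\ref{thm:main} gives error $O(\gamma^{1-2/q})$ for stable systems, where $\gamma=(d+\log(1/\delta))/n+\eta$. With bounded kurtosis this is the Gaussian rate. It holds from $O(d+\log(1/\delta))$ transitions, which may come from one trajectory, and it tolerates a constant fraction of adaptively corrupted states.

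$\bullet$ \textbf{Arbitrary Systems.} Theorem~\ref{thm:any} treats every matrix $A$ in the multi-trajectory setting of~\cite{km}. It replaces $d^3\log(1/\delta)$ in the square of~\eqref{eq:km} by $d+\log(T/\delta)$, removes the dimension from the outlier term, and removes $C_A$. Its bound involves the kurtosis and a time average of the Gramians.

$\bullet$ \textbf{A Threshold at Four Moments.} Without a limit on running time, every $q>2$ suffices and the kurtosis leaves the rate (Theorem~\ref{thm:stat}). Theorem~\ref{thm:hard} reduces the planted sparse vector problem to system identification. If that problem is hard, then neither the exponent nor the moment factor of Theorem~\ref{thm:main} can be improved in polynomial time.

Our tools have several sources. The PAC-Bayesian treatment of quadratic forms follows~\cite{oliveira,catoni,abdalla,rico}. Large well-behaved subsets, and minimax arguments for their existence, come from~\cite{scv,dkp}. Reweighting to minimize a top eigenvalue appears in~\cite{jlt}, filtering of covariates in~\cite{pjl}, and least trimmed squares in~\cite{rousseeuw}. The reduction uses a change of measure in the spirit of~\cite{devroye}, and its hard instances are close to those of~\cite{mao,dhpt}.

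\medskip\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|Z\|_{L_s}=(\E|Z|^s)^{1/s}$. A density matrix is a matrix $V\succeq0$ with $\tr V=1$. In matrix identities, $O(b)$ denotes a matrix of spectral norm at most $Cb$. The positive constants $c,C$ may change between lines. They may depend on the stability parameters $M,\tau$ in Theorems~\ref{thm:main} and~\ref{thm:stat} and their proofs, and are universal elsewhere.

\section{Problem Formulation}
We consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+w_t,\qquad x_0=0,
\end{equation}
with $A\in\R^{d\times d}$ unknown. The noise vectors are i.i.d.\ and centered. For some $\sigma>0$, $q\in(2,4]$ and $K\ge1$, they satisfy
\begin{equation}\label{eq:noise}
\E[w_tw_t^\top]=\sigma^2I,\qquad \|v^\top w_t\|_{L_q}\le K\sigma\|v\|\quad\text{for all }v\in\R^d.
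\end{equation}
For $M,\tau\ge1$, we call $A$ \emph{$(M,\tau)$-stable} if $\|A^t\|\le Me^{-t/\tau}$ for all $t\geq0$.

\medskip\noindent\textbf{Data Collection.} We generate $N\ge1$ independent trajectories $x_1^{(i)},\dots,x_{T+1}^{(i)}$, where $T\ge1$, and put $n=NT$. A possibly randomized adversary who sees everything then replaces at most a fraction $\eta$ of these states by arbitrary vectors. In particular, it may replace $\eta N$ whole trajectories. Given $\delta\in(0,1)$, we set
\begin{equation}\label{eq:gamma}
\gamma=\frac{d+\log(1/\delta)}{n}+\eta,\qquad \eps=K^2\gamma^{1-2/q}.
\end{equation}
Note that $\gamma\le\sqrt\gamma\le\eps$ whenever $\eps\le1$.

\begin{problem}
For which $q$ is there a polynomial-time estimator such that $\|\hat A-A\|=O(\sqrt\gamma)$ with probability at least $1-\delta$, whenever $\gamma$ is below a constant? The constants may depend on $q,K,M,\tau$, but not on $d,N,T,\delta,\eta$.
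\end{problem}

Two points about the model deserve mention.
\begin{enumerate}
\item For $q=4$, the number $K^4$ bounds the kurtosis in every direction, while $C_w$ in~\cite{km} refers to the coordinate directions. One can take $K^4=\max\{3,C_w\}$ when the coordinates are independent, and $K^4=d^2C_w$ in general.
\item Running time counts operations on real numbers. Our algorithms solve semidefinite programs (SDPs), which we describe as being solved exactly. The proofs use their optimal values only up to a factor $1+1/n$. No algorithm needs to know $\sigma$, $q$ or $K$.
\end{enumerate}

\section{Robust System Identification Algorithm}\label{sec:algo}
Index the transitions by $\cI=[N]\times[T]$. At the index $(i,t)$, write $x=x_t^{(i)}$ and $x_-=x_{t-1}^{(i)}$, and likewise $w$ and $w_-$. A candidate matrix $A'$ has the residuals
\[
r=x^{(i)}_{t+1}-A'x^{(i)}_t,\qquad r_-=x^{(i)}_t-A'x^{(i)}_{t-1},
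\]
computed from the observed data. For weights $p\in[0,1]^{\cI}$, define the weighted average and the \emph{deficit}
\[
\av{f}{p}=\frac1n\sum_{\iota\in\cI}p_\iota f_\iota,\qquad \df(p)=\frac1n\sum_{\iota\in\cI}(1-p_\iota).
\]
We identify a set with its indicator and multiply weights entrywise. To \emph{trim} vectors $(y_\iota)$ at level $\alpha$ means to minimize $\|\av{yy^\top}{p}\|$ subject to $\df(p)\le\alpha$. This is an SDP. Our algorithm, \texttt{Spectral-Trim}, uses $\alpha=\Lambda\gamma$, where $\Lambda=\Lambda(M,\tau)$ is fixed in Section~\ref{sec:stable}.

\textbf{Step 1: Screening the States.} Trim the states $x$ at level $\alpha$. Let $\cI_0$ be the set of indices with weight at least $1/2$, and let $L=\|\av{xx^\top}{\cI_0}\|$.

\textbf{Step 2: Least Trimmed Eigenvalue.} Let $\mathcal P$ be the set of weights supported on $\cI_0$ with deficit exactly $4\alpha$. Define
\begin{equation}\label{eq:phi}
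\Phi(A')=\min_{p\in\mathcal P}\|\av{rr^\top}{p}\|=\max_{V}\min_{p\in\mathcal P}\av{r^\top Vr}{p},
\end{equation}
where $V$ ranges over density matrices. Start from $A'=0$ and repeat the following $n$ times. Find a maximizing $V$, find a minimizing $p$ for this $V$ by sorting, and update
\[
A'\leftarrow A'+(\sqrt\gamma/L)\,V\av{rx^\top}{p}.
\]
Let $\tilde A$ be the iterate with the smallest value of $\Phi$.

\textbf{Step 3: Lag-One Correction.} Compute the residuals of $\tilde A$. Let $p$ attain the first minimum in~\eqref{eq:phi}, and let $p_-$ trim $r_-$ at level $\alpha$. Return
\begin{equation}\label{eq:out}
\hat A=\tilde A+\av{rr_-^\top}{pp_-}/\Phi(\tilde A).
\end{equation}

\section{Warm Up: Trimming an Isotropic Sample}
The role of four moments is already visible for independent samples. The next lemma, proved in Appendix~\ref{app:prelim}, says that such a sample has a large subset whose second moment is accurate and stays accurate under further deletions.

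\begin{lemma}\label{lem:trim}(\textbf{Good subsets})
Let $Z_1,\dots,Z_m$ be i.i.d.\ positive semidefinite $D\times D$ matrices with mean $I$. Suppose that $\|v^\top(Z_1-I)v\|_{L_s}\le B\|v\|^2$ for all $v$, where $s\in(1,2]$. Let $k\ge D$ and $Q=1+B(m/k)^{1/s}$. With probability at least $1-3e^{-k}$, both of the following hold.
\begin{enumerate}
\item[(a)] There is $S\subseteq[m]$ with $|S^c|\le Ck$ such that, for all $p\in[0,1]^m$,
\[
\Big\|\sum_{i\in S}p_iZ_i-mI\Big\|\le CQ\Big(k+\sum_{i\in S}(1-p_i)\Big).
\]
\item[(b)] There are $\ell_i\ge0$ with $\sum_i\ell_i\le Ck$ and $\sum_ie^{-\ell_i}Z_i\preceq(m+CQk)I$.
\end{enumerate}
\end{lemma}

For $Z_i=y_iy_i^\top$ with $y_i$ as in~\eqref{eq:noise}, $\sigma=1$ and $k=\gamma m$, the relative error $Qk/m$ is $O(\eps)$. Suppose we want the cross-moment of two such vectors $y$ and $z$, and we trim each of them separately. Since $S$ is feasible, the trimmed second moment of $y$ is at most $1+O(\eps)$ in every direction. The retained part of $S$ alone contributes at least $1-O(\eps)$ in every direction. Now use the implication
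\begin{equation}\label{eq:budget}
\av{yy^\top}{p}\preceq(1+b)I\ \text{ and }\ \av{yy^\top}{p\one_S}\succeq(1-b)I\quad\Longrightarrow\quad\|\av{yy^\top}{p\one_{S^c}}\|\le2b,
\end{equation}
together with the Cauchy--Schwarz inequality
\begin{equation}\label{eq:cs}
\|\av{yz^\top}{p}\|^2\le\|\av{yy^\top}{p}\|\,\|\av{zz^\top}{p}\|.
\end{equation}
They show that the surviving bad samples move the cross-moment by only $O(\eps)$. We therefore never have to identify those samples. This argument relies on isotropy, which is why it is unavailable in covariance estimation. Its error $\eps$ is of order $\sqrt\gamma$ exactly when $q=4$.

\section{Stable Systems}\label{sec:stable}
\begin{theorem}\label{thm:main}(\textbf{Main Result})
Let $A$ be $(M,\tau)$-stable and assume~\eqref{eq:noise}. There are $c,C>0$, depending only on $M$ and $\tau$, such that the following holds for all $N,T\ge1$. If $\eps\le c$, then with probability at least $1-\delta$ the polynomial-time algorithm \texttt{Spectral-Trim} returns $\hat A$ with
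\[
\|\hat A-A\|\le CK^2\left(\frac{d+\log(1/\delta)}{NT}+\eta\right)^{1-2/q}.
\]
\end{theorem}

\noindent\textbf{Discussion.} For $q=4$ and kurtosis $\kappa=K^4$, the error is $C\sqrt{\kappa\gamma}$, and the requirements are $NT\gtrsim\kappa(d+\log(1/\delta))$ and $\eta\lesssim1/\kappa$. Every transition contributes to the rate. The constants $C$ and $1/c$ are polynomial in $M$ and $\tau$, and we have not optimized them.

\medskip\noindent\textbf{Challenges in Analysis.} The warm-up does not apply to the states, which are dependent and have an unknown covariance. It does apply approximately to two consecutive residuals, once $A'$ is close to $A$. To get that close, however, we must minimize the nonconvex function $\Phi$.

\medskip\noindent\textbf{Proof Sketch for Theorem~\ref{thm:main}.} The algorithm is invariant under rescaling of the data, so take $\sigma=1$. The theorem follows from the next three lemmas, which are proved in Appendix~\ref{app:main}. Only the first is probabilistic. Let $W=(w,w_-)$ and $X=(x,x_-)$, viewed as vectors in $\R^{2d}$.

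\begin{lemma}\label{lem:good}(\textbf{Good transitions})
Suppose $\eps\le1$. There is $C_0=C_0(M,\tau)\ge1$ such that, with probability at least $1-\delta/2$, some set $S\subseteq\cI$ with $\df(S)\le C_0\gamma$ has the following properties. At each index of $S$, the states $x_{t-1},x_t,x_{t+1}$ are uncorrupted. For every $\lambda\ge1$ and all weights $p$ supported on $S$ with $\df(p)\le\lambda\gamma$,
\[
\|\av{WW^\top}{p}-I\|\le C_0\lambda\eps,\qquad
\|\av{XX^\top}{p}\|\le C_0,\qquad
\Big\|\av{XW^\top}{p}-\begin{pmatrix}0&I\\0&0\end{pmatrix}\Big\|\le C_0\lambda\sqrt\eps .
\]
\end{lemma}

We fix $\Lambda=72C_0^3$. The next lemma shows that the update in Step 2 points towards $A$ unless $\Phi$ is already nearly minimal.

\begin{lemma}\label{lem:descent}(\textbf{Descent})
On the event of Lemma~\ref{lem:good}, if $\eps\le c$, every iteration of Step 2 satisfies
\[
\tr\big((A-A')^\top V\av{rx^\top}{p}\big)\ge\tfrac12(\Phi(A')-1)-C\eps .
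\]
Moreover, $\Phi(\tilde A)\le1+C\eps$.
\end{lemma}

This yields only $\|A-\tilde A\|=O(\sqrt\eps)$. Such an error changes the covariance of one residual by $O(\eps)$, but it appears to first order in the covariance between consecutive residuals. Step 3 exploits the difference.

\begin{lemma}\label{lem:correct}(\textbf{Correction})
On the same event, if $\eps\le c$, then $|\Phi(\tilde A)-1|\le C\eps$ and $\|\hat A-A\|\le C\eps$.
\end{lemma}

\section{Arbitrary Systems}\label{sec:any}
With many trajectories, stability can be dropped. Let $\bar G_t=t^{-1}\sum_{s=1}^tG_s$, and write $\bar G_t(A')$ for the same matrix computed from $A'$. An estimate obtained from the first $t-1$ transitions predicts $\bar G_t$ well enough to make the states nearly isotropic. This suggests proceeding forward in time.

Here weights $p\in[0,1]^N$ are attached to whole trajectories. In round $t$ we use $\av{f}{p}=(Nt)^{-1}\sum_ip_i\sum_{s=1}^tf^{(i)}_s$ and $\df(p)=N^{-1}\sum_i(1-p_i)$. Put
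\[
\gamma'=\frac{d+\log(T/\delta)}{N}+\eta,
\]
and trim at level $\alpha=C\gamma'$. Let $a\ge\|A\|$ be known, and set $A_0=0$. Round $t=1,\dots,T$ has two parts.
\begin{enumerate}
\item Trim the vectors $\bar G_t(A_{t-1})^{-1/2}x$ to obtain weights $p$.
\item Starting from $A'=A_{t-1}$, repeat the following $\lceil C(T\log(2+a)+\log N)\rceil$ times. Trim the residuals $r$ of $A'$ to obtain $p'$, and replace $A'$ by $A'+\av{rx^\top}{pp'}\av{xx^\top}{pp'}^{-1}$. Call the result $A_t$.
\end{enumerate}

\begin{theorem}\label{thm:any}(\textbf{No stability})
Let $A$ be arbitrary, assume~\eqref{eq:noise} with $q=4$, and put $\kappa=K^4$. Suppose that at most $\eta N$ trajectories are corrupted. There are universal $c,C>0$ such that, if $\kappa T\gamma'\le c$, then with probability at least $1-\delta$,
\[
\|(A_T-A)\bar G_T^{1/2}\|\le C\sqrt{\kappa\gamma'},\qquad\text{and hence}\qquad
\|A_T-A\|\le C\sqrt{\frac{\kappa\gamma'}{\lambda_{\min}(\bar G_T)}} .
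\]
\end{theorem}

\noindent\textbf{Discussion.} The proof is in Appendix~\ref{app:any}. The requirements on $N$ and $\eta$ do not involve $A$, and $a$ affects only the running time. Since $\bar G_T\succeq\frac12G_{\lceil T/2\rceil}$, rollouts twice as long recover the Gramian factor of~\eqref{eq:km} and of the Gaussian benchmark~\cite{dean} used there. Unlike~\cite{km}, our requirements grow with $T$. For long trajectories of a stable system, Theorem~\ref{thm:main} is the better result.

\section{System Identification with Fewer than Four Moments}
For $q<4$, Theorem~\ref{thm:main} falls short of the Gaussian rate. We first check that the data contain enough information to do better.

\begin{theorem}\label{thm:stat}(\textbf{Unlimited computation})
In the setting of Theorem~\ref{thm:main}, if $\eps\le c$, an exponential-time estimator satisfies $\|\hat A-A\|\le C\sqrt\gamma$ with probability at least $1-\delta$. The constants depend only on $M$ and $\tau$.
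\end{theorem}

This estimator repeats Step 3 with a separate trimming for each pair of directions; see Appendix~\ref{app:stat}. To show that the same rate is hard to reach efficiently, we use the planted sparse vector problem.

For $\rho,\theta\in(0,1/2]$, the problem $\mathrm{PSV}(m,d,\rho,\theta)$ is to distinguish two laws for $z_1,\dots,z_m\in\R^d$. Under $H_0$, the samples are independent standard Gaussians. Under $H_1$, a unit vector $\xi$ is drawn uniformly and then, independently for each $i$,
\begin{equation}\label{eq:psv}
\beta_i\sim\mathrm{Bernoulli}(\rho),\qquad z_i\sim\cN\big(0,\,I+\theta(\beta_i/\rho-1)\xi\xi^\top\big).
\end{equation}
The covariance is $I$ in both cases. Under $H_1$, the column space of the $m\times d$ data matrix contains $(z_i^\top\xi)_{i\le m}$, which is a sparse vector plus Gaussian noise.

\begin{conjecture}\label{conj}
Fix $a>0$. Let $d\to\infty$ through even values, with efficiently computable parameters such that $d\le m\le d^2$, $\rho\ge m^{-1/2}$ and $\theta^2\sqrt m\le\rho\,d^{1-a}$. No randomized polynomial-time test for $\mathrm{PSV}(m,d,\rho,\theta)$ has error probabilities summing to at most $1/4$ for all large $d$.
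\end{conjecture}

For constant $\theta$, this is a noisy version of the conjectured threshold $\rho d\approx\sqrt m$ of Mao and Wein~\cite{mao}. Weak signals are considered in~\cite{dhpt}. The lattice algorithms of~\cite{zswb} need an essentially noiseless discrete vector and do not apply. The conjecture is supported by the following calculation, which is of the kind made in~\cite{mao,dhpt}. Such bounds are evidence only, as low-degree predictions can fail~\cite{jia}.

\begin{proposition}\label{prop:ld}
Suppose that $\rho\ge m^{-1/2}$ and $\lambda:=D\theta^2\sqrt m/(\rho d)\le1/2$. Every polynomial $f$ of degree at most $D$ in the data satisfies $|\E_{H_1}f-\E_{H_0}f|\le2\lambda\sqrt{\Var_{H_0}f}$.
\end{proposition}

The reduction itself is unconditional.

\begin{theorem}\label{thm:hard}(\textbf{Reduction})
Let $d\ge256$ be even, $K\ge2$ and $n=NT$. Let $\rho,\theta\in(0,1/2]$ satisfy $n\rho\ge1$, $\theta^2\le\rho\sqrt d$ and
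\begin{equation}\label{eq:theta}
\theta\le K^2\rho^{1-2/q}/16 .
\end{equation}
For a sufficiently large universal $C$, assume either
\[
\text{(a)}\ \ \log(1/\delta)\ge Cn\rho\log(e/\rho),\qquad\text{or}\qquad\text{(b)}\ \ \delta\le1/20\ \text{ and }\ \eta\ge C\rho .
\]
Suppose an estimator satisfies $\|\hat A-A\|\le\theta/8$ with probability at least $1-\delta$, for every $A$ with $A^2=0$ and $\|A\|\le1/2$, every noise law obeying~\eqref{eq:noise} with $\sigma=1$, and every adversary. Then one call to it, with polynomial additional work, solves $\mathrm{PSV}(3n,d,\rho,\theta)$ with error probabilities summing to at most $1/4$.
\end{theorem}

\noindent\textbf{Proof Sketch for Theorem~\ref{thm:hard}.} We place the two halves of each $z_i$ in consecutive states. Under $H_0$, this is a system with $A=0$. Under $H_1$, the samples with $\beta_i=0$ follow a system with $\|A\|\approx\theta$, and the rare large samples cancel the correlation that would reveal it. Large shocks are permitted by~\eqref{eq:noise} when~\eqref{eq:theta} holds. The main departure from i.i.d.\ noise is that they arrive in consecutive pairs, and this costs only $O(n\rho\log(e/\rho))$ in relative entropy. A sufficiently confident estimator must therefore still succeed. Details are in Appendix~\ref{app:hard}.

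\begin{corollary}\label{cor}
Assume Conjecture~\ref{conj} and fix $a>0$. Let $d\to\infty$ as there, with $d\le n\le d^2/3$, $K\ge2$ and $\delta\le1/20$. Put $\rho=c\max\{\eta,\log(1/\delta)/(n\log n)\}$, and suppose that $n^{-1/2}\le\rho\le1/2$. No polynomial-time estimator guarantees, with confidence $1-\delta$ over $(1,2)$-stable systems, an error of at most
\[
c\,\min\Big\{1,\ K^2\rho^{1-2/q},\ \sqrt\rho\,(d^{2-a}/n)^{1/4}\Big\}.
\]
\end{corollary}
\begin{proof}
Take $\theta=\min\{1/2,\ K^2\rho^{1-2/q}/16,\ \sqrt\rho\,(d^{2-a}/(3n))^{1/4}\}$. Then $\theta^2\sqrt{3n}\le\rho d^{1-a/2}$, and in particular $\theta^2\le\rho\sqrt d$. For small $c$, one of (a) and (b) holds. The systems in Theorem~\ref{thm:hard} are $(1,2)$-stable, so error $\theta/8$ would contradict the conjecture.
\end{proof}

\noindent\textbf{Discussion.} Take $\eta=0$, $\delta=e^{-d}$ and $n\asymp d^b$ with $1<b<2$. Under the conjecture we obtain the following.
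\begin{enumerate}
\item For fixed $q<4$ and $K\ge2$, every efficient estimator misses the Gaussian rate by a power of $d$. Together with Theorem~\ref{thm:main}, this answers Problem 1.
\item If also $b<8/(8-q)$, the lower bound is $cK^2(d/(n\log n))^{1-2/q}$. This matches Theorem~\ref{thm:main} up to the logarithm.
\item For $q=4$ and $\kappa=K^4$ a small power of $d$, the lower bound is $c\sqrt{\kappa d/(n\log n)}$, while Theorem~\ref{thm:stat} gives $C\sqrt{d/n}$. The factor $\sqrt\kappa$ is thus a cost of computation.
\end{enumerate}
Case (b) gives analogous conclusions at constant confidence when there are outliers.

The threshold itself needs much less than the full conjecture. Fix $q<4$, $K=2$ and a small constant $\rho$. Take $n=\lceil d/\rho\rceil$, with equality in~\eqref{eq:theta} and in (a). Then $\gamma=O(\rho\log(e/\rho))$, so $\theta/\sqrt\gamma\to\infty$ as $\rho\to0$. An efficient Gaussian-rate estimator would therefore solve $\mathrm{PSV}$, for some constants $\rho$ and $\theta$, from $O(d)$ samples. The conjectured requirement is nearly $d^2$.

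Isotropy is needed as well. If the noise covariance may be any matrix between $I/2$ and $I$, then case (a) holds with $q=4$ and a universal $K$, without the restriction~\eqref{eq:theta}. This is also proved in Appendix~\ref{app:hard}.

\section{Conclusion}
Isotropic noise with bounded kurtosis allows a stable linear system to be identified at the Gaussian rate in polynomial time. If the planted sparse vector problem is hard, neither the isotropy nor the fourth moment can be given up. Three questions remain open.
\begin{enumerate}
\item For $q<4$, our lower bound applies when $n\lesssim d^2$ and $\log(1/\delta)/\log n+\eta n\gtrsim\sqrt n$, and it matches the upper bound in part of that range. What is the best efficient rate elsewhere?
\item Can the dependence on $T$ in Theorem~\ref{thm:main} be obtained for marginally stable systems?
\item Can the lower bound be based on planted clique or on a cryptographic assumption?
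\end{enumerate}

\appendix
\section{Preliminary Results and Facts}\label{app:prelim}
We use the minimax theorem and two standard facts.

\emph{The PAC-Bayesian inequality}~\cite{catoni}. Fix a probability measure $\nu_0$, a measurable function $f$ that is bounded below, and i.i.d.\ variables $Y_1,\dots,Y_m$. With probability at least $1-e^{-k}$, every probability measure $\nu$ satisfies
\begin{equation}\label{eq:pac}
\sum_i\E_{g\sim\nu}f(g,Y_i)\le m\,\E_{g\sim\nu}\log\E_Ye^{f(g,Y)}+\KL(\nu\|\nu_0)+k .
\end{equation}

\emph{Gaussian hypercontractivity}~\cite{odonnell}. A quadratic polynomial $z$ of a Gaussian vector satisfies $\E z^4\le81(\E z^2)^2$. By the Paley--Zygmund inequality,
\begin{equation}\label{eq:pz}
\mathbb P\big(|z|\ge\tfrac12\|z\|_{L_2}\big)\ge1/144 .
\end{equation}

\begin{lemma}\label{lem:quad}(\textbf{Truncated quadratic forms})
Let $Y_1,\dots,Y_m$ be i.i.d.\ centered symmetric $D\times D$ matrices with $\|v^\top Y_1v\|_{L_s}\le B\|v\|^2$ for all $v$, where $s\in(1,2]$. Let $k\ge D$, and let $Q>0$ satisfy $Q\ge B(m/k)^{1/s}$. For $V\succeq0$ with $\tr V\le1$, put
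\[
U=V+I/D,\qquad R_i^2=\E_{g\sim\cN(0,U)}(g^\top Y_ig)^2,
\]
so that $|\tr(UY_i)|\le R_i$. With probability at least $1-3e^{-k}$, for all such $V$,
\[
\sum_i\log(1+R_i^2/Q^2)\le Ck,\qquad \Big|\sum_{i:R_i\le Q}\tr(UY_i)\Big|\le CQk .
\]
In particular, at most $Ck$ indices have $R_i>Q$.
\end{lemma}
\begin{proof}
Use~\eqref{eq:pac} with $\nu_0=\cN(0,I/D)$ and $\nu=\cN(0,U)$. Then
\[
\KL(\nu\|\nu_0)=\tfrac12\big(D\tr V-\log\det(I+DV)\big)\le k,\qquad \E_\nu\|g\|^{2s}\le1+3(\tr U)^2\le13 .
\]
Let $z=g^\top Yg/Q$ and $z_i=g^\top Y_ig/Q$. By assumption, $\E_Y|z|^s\le(k/m)\|g\|^{2s}$.

First take $f=\log(1+\min\{z^2,|z|\})$. Since $e^f\le1+|z|^s$, we obtain $\sum_i\E_\nu f(g,Y_i)\le Ck$. By~\eqref{eq:pz}, $\E_\nu f(g,Y_i)\ge c\log(1+R_i^2/Q^2)$. This proves the first bound.

Next let $\psi$ be the projection onto $[-1,1]$, and take $f=\pm\psi(z)$. We have
\[
e^{\pm\psi(z)}\le1\pm\psi(z)+\psi(z)^2\le1\pm z+2|z|^s
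\]
and $\E_Yz=0$. Hence $|\sum_i\E_\nu\psi(z_i)|\le Ck$. When $R_i\le Q$, the inequality $|\psi(z)-z|\le z^2$ gives $|\E_\nu\psi(z_i)-\tr(UY_i)/Q|\le R_i^2/Q^2$. For the other indices, $|\E_\nu\psi(z_i)|\le1$. These errors sum to at most $\sum_i\min\{1,R_i^2/Q^2\}$, which is at most $Ck$ by the first bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trim}]
Apply Lemma~\ref{lem:quad} to $Y_i=Z_i-I$, and put $y_i(V)=\tr(UZ_i)$. Since $0\le y_i(V)\le2+R_i$ and $Q\ge1$, that lemma gives
\begin{equation}\label{eq:trunc}
\sum_i\log_+\frac{y_i(V)}{3Q}\le C_1k,\qquad \Big|\sum_i\min\{y_i(V),3Q\}-m(1+\tr V)\Big|\le CQk
\end{equation}
for a universal $C_1$. Write $\Sigma_p=\sum_ip_iZ_i$. The second bound implies, for all $p\in[0,1]^m$,
\begin{equation}\label{eq:lower}
\tr(V\Sigma_p)+\frac{\tr\Sigma_p}{D}\ge\sum_ip_i\min\{y_i(V),3Q\}\ge m(1+\tr V)-CQ\Big(k+\sum_i(1-p_i)\Big).
\end{equation}

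The function $\sum_ie^{-\ell_i}y_i(V)$ is convex in $\ell$ and affine in $V$. Let $\ell$ range over $\{\ell\ge0:\sum_i\ell_i\le C_1k\}$. For each density matrix $V$, the choice $\ell_i=\log_+(y_i(V)/(3Q))$ is feasible by~\eqref{eq:trunc}, and gives a value of at most $2m+CQk$. By the minimax theorem, a single $\ell$ achieves this for every $V$. With $\omega_i=e^{-\ell_i}$, we thus have
\[
\|\Sigma_\omega\|+\tr\Sigma_\omega/D\le2m+CQk,\qquad\sum_i(1-\omega_i)\le C_1k .
\]
Taking $V=0$ in~\eqref{eq:lower} gives $\tr\Sigma_\omega/D\ge m-CQk$. Hence $\|\Sigma_\omega\|\le m+CQk$, which is (b).

If $p\le\omega$, then $\tr\Sigma_p/D\le m+CQk$. Taking $V$ to be a rank-one density matrix in~\eqref{eq:lower}, we get $\lambda_{\min}(\Sigma_p)\ge m-CQ(k+\sum_i(1-p_i))$. We use this with $p=\omega$, and with $p=(1-h)\omega$ for $h\in[0,1]^m$, to obtain
\begin{equation}\label{eq:small}
\|\Sigma_\omega-mI\|\le CQk,\qquad\|\Sigma_{h\omega}\|\le CQ\Big(k+\sum_ih_i\Big).
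\end{equation}
Let $S=\{i:\omega_i\ge1/2\}$, so that $|S^c|\le2C_1k$. Given any $p$, let $h_i=|p_i-\omega_i|$ on $S$ and $h_i=1$ elsewhere. Then $|p\one_S-\omega|\le2h\omega$ entrywise, so $\|\Sigma_{p\one_S}-\Sigma_\omega\|\le2\|\Sigma_{h\omega}\|$. Also $\sum_ih_i\le Ck+\sum_{i\in S}(1-p_i)$. Part (a) follows from~\eqref{eq:small}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: Stable systems}\label{app:main}
\begin{proof}[Proof of Lemma~\ref{lem:good}]
We suppress the trajectory index and set $w_t=0$ for $t<0$. Let $k=\gamma n$ and $k_j=(j+6)k$. We apply Lemma~\ref{lem:trim} once with parameter $k_0$, and at most four times with parameter $k_j$ for each $j\ge1$. Since $k\ge1+\log(1/\delta)$, the total failure probability is at most $12\delta\sum_{j\ge0}e^{-j-6}\le\delta/2$. Each application has $s=q/2$, $B=3K^2$ and $m\le2n$, so that $Qk_j\le C(j+1)\eps n$.

\emph{Single noise vectors.} Apply the lemma to all $N(T+1)$ matrices $w_tw_t^\top$, obtaining a set $S_0$ and numbers $\ell_t$. Let $\tilde w_t=w_t$ on $S_0$ and $\tilde w_t=0$ elsewhere. Subtracting two instances of part (a) gives, for any weights $h$,
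\begin{equation}\label{eq:res}
\Big\|\sum_th_t\tilde w_t\tilde w_t^\top\Big\|\le C\eps n\Big(1+\frac1k\sum_th_t\Big).
\end{equation}

\emph{Pairs of noise vectors.} Fix $a\in\{0,1\}$ and $j>a$. Let $\cI^{(j)}$ consist of the indices of $\cI$ with $t\ge j$, and put $v_t=(w_{t-a},w_{t-j})$ and $\tilde v_t=(\tilde w_{t-a},\tilde w_{t-j})$. Split $\cI^{(j)}$ into two classes by the parity of $\lfloor t/(j-a)\rfloor$. Within a class the $v_t$ are i.i.d., so Lemma~\ref{lem:trim} applies to $v_tv_t^\top$ with parameter $k_j$. Delete from its good set the at most $Ck$ indices at which either noise vector lies outside $S_0$. Part (a) controls the sum over the remaining indices, where $v_t=\tilde v_t$. The other indices of the class number at most $Cjk$, and~\eqref{eq:res} controls their contribution. Therefore
\begin{equation}\label{eq:lag}
\Big\|\sum_{\cI^{(j)}}\tilde v_t\tilde v_t^\top-|\cI^{(j)}|\,I\Big\|\le Cj\eps n .
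\end{equation}

\emph{The set $S$.} Let $S$ consist of the indices at which $x_{t-1},x_t,x_{t+1}$ are uncorrupted, both $t$ and $t-1$ belong to $S_0$, and $\ell_{t-j}\le j/\tau$ for all $1\le j\le t$. The first condition excludes at most $6\eta n$ indices, the second at most $Ck$, and the third at most $\tau\sum_t\ell_t\le Ck$. Thus $\df(S)\le C\gamma$. By the third condition and Lemma~\ref{lem:trim}(b),
\begin{equation}\label{eq:past}
\|\av{w_{t-j}w_{t-j}^\top}{S}\|\le Ce^{j/\tau}\qquad(j\ge1).
\end{equation}

Let $p$ be supported on $S$ with $\df(p)\le\lambda\gamma$. The bound on $\av{WW^\top}{p}$ follows from~\eqref{eq:lag} with $(a,j)=(0,1)$, and from~\eqref{eq:res} with the weights $1-p$. Next, we have
\begin{equation}\label{eq:expand}
x_t=\sum_{j\ge1}A^{j-1}w_{t-j},\qquad x_{t-1}=\sum_{j\ge2}A^{j-2}w_{t-j}.
\end{equation}
The triangle inequality and~\eqref{eq:past} give $\|\av{XX^\top}{p}\|^{1/2}\le C\sum_je^{-j/\tau}e^{j/(2\tau)}\le C$.

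Finally, for $a\in\{0,1\}$ and $j>a$,
\[
\av{w_{t-j}w_{t-a}^\top}{p}=\av{\tilde w_{t-j}\tilde w_{t-a}^\top}{\cI}-\av{\tilde w_{t-j}\tilde w_{t-a}^\top}{1-p}+\av{(w_{t-j}-\tilde w_{t-j})\tilde w_{t-a}^\top}{p}.
\]
The first term is $O(j\eps)$ by~\eqref{eq:lag}. The second is $O(\lambda\eps)$ by~\eqref{eq:cs} and~\eqref{eq:res}. The third has at most $Ck$ nonzero summands, so it is $O(e^{j/(2\tau)}\sqrt\eps)$ by~\eqref{eq:cs}, \eqref{eq:res} and~\eqref{eq:past}. We insert these bounds into~\eqref{eq:expand} and sum over $j$, which gives $O(\lambda\sqrt\eps)$. The only term of $\av{XW^\top}{p}$ not covered is $j=a=1$ in $\av{x_tw_{t-1}^\top}{p}$, and it equals $I+O(\lambda\eps)$.
\end{proof}

We record one consequence. For a unit vector $u$, Cauchy--Schwarz gives $\av{(u^\top x)^2}{p}\ge\av{u^\top xw_-^\top u}{p}^2/\av{(u^\top w_-)^2}{p}$. Hence, when $\eps\le c$,
\begin{equation}\label{eq:excite}
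\av{xx^\top}{p}\succeq I/2\qquad\text{for all $p$ supported on $S$ with }\df(p)\le6\alpha .
\end{equation}
We also take $c$ small enough that $6\alpha<1$.

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
The set $S$ is feasible in Step 1, so $L\le2C_0$. Also $\df(\cI_0)\le2\alpha$, and hence $L\ge1/2$ by~\eqref{eq:excite}. Fix an iteration and put
\[
\Delta=A-A',\qquad f=r^\top Vr,\qquad g^2=\tr(\Delta^\top V\Delta),\qquad b=\av{f}{p\one_{S^c}}.
\]
Then $\av{f}{p}=\Phi(A')$, and $r=w+\Delta x$ on $S$.

We first bound $b$. The weights $h=(1-p)\one_{\cI_0\cap S}$ satisfy $\alpha\le\av{1}{h}\le4\alpha$. Since $p$ minimizes $\av{f}{p}$, the values of $f$ on the support of $p$ are no larger than its values on the support of $h$. As $\av{1}{p\one_{S^c}}\le C_0\gamma$, it follows that $b\le(C_0/\Lambda)\av{f}{h}$. Applying Lemma~\ref{lem:good} to $\one_S$ and $\one_S-h$, with $\lambda=5\Lambda$, gives $\av{w^\top Vw}{h}\le10C_0\Lambda\eps$. Therefore
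\begin{equation}\label{eq:bad}
b\le\frac{C_0}{\Lambda}\big(20C_0\Lambda\eps+2C_0g^2\big)=20C_0^2\eps+\frac{g^2}{36C_0}.
\end{equation}

The trace in the lemma equals $\av{r^\top V\Delta x}{p}$. On $S$ we have the identity
\[
2r^\top V\Delta x=f-w^\top Vw+x^\top\Delta^\top V\Delta x .
\]
By Lemma~\ref{lem:good} and~\eqref{eq:excite},
\[
\av{r^\top V\Delta x}{p\one_S}\ge\tfrac12\big(\Phi(A')-b-1-C\eps\big)+g^2/4 .
\]
Since $p$ is supported on $\cI_0$, Cauchy--Schwarz gives
\[
\av{r^\top V\Delta x}{p\one_{S^c}}\ge-\sqrt{2C_0g^2b}\ge-g^2/8-4C_0b .
\]
By~\eqref{eq:bad}, $(4C_0+\frac12)b\le C\eps+g^2/8$. Adding the last two displays proves the first claim.

For the second claim, $V^2\preceq V$ and Cauchy--Schwarz imply $\|V\av{rx^\top}{p}\|_F^2\le L\Phi(A')$. One update therefore changes $\|\Delta\|_F^2$ to at most
\[
\|\Delta\|_F^2-\frac{\sqrt\gamma}{L}\Big[(1-\sqrt\gamma)\Phi(A')-1-C\eps\Big].
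\]
Initially $\|\Delta\|_F^2\le dM^2$. Summing over the $n$ iterations and using $d/n\le\gamma$, we get
\[
(1-\sqrt\gamma)\Phi(\tilde A)\le1+C\eps+\frac{LdM^2}{n\sqrt\gamma}\le1+C\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
Let $\Delta=A-\tilde A$ and $\pi=pp_-$, so that $\df(\pi\one_S)\le6\alpha$. By Lemmas~\ref{lem:good} and~\ref{lem:descent} and by~\eqref{eq:excite},
\[
(1+C\eps)I\succeq\Phi(\tilde A)I\succeq\av{rr^\top}{\pi\one_S}\succeq\big(1-C\eps-C\sqrt\eps\|\Delta\|\big)I+\tfrac12\Delta\Delta^\top .
\]
Thus $\|\Delta\|^2\le C\eps+C\sqrt\eps\|\Delta\|$. This gives $\|\Delta\|\le C\sqrt\eps$, and then $|\Phi(\tilde A)-1|\le C\eps$.

On $S$, the vector $y=(r,r_-)$ equals $W+\mathrm{diag}(\Delta,\Delta)X$. For all weights $h$ supported on $S$ with $\df(h)\le6\alpha$, Lemma~\ref{lem:good} now yields
\begin{equation}\label{eq:block}
\av{yy^\top}{h}=\begin{pmatrix}I&\Delta\\\Delta^\top&I\end{pmatrix}+O(\eps).
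\end{equation}
Since $S$ is feasible when trimming $r_-$, we have $\|\av{r_-r_-^\top}{p_-}\|\le1+C\eps$. So~\eqref{eq:budget} applies to both $r$ and $r_-$, with weights $\pi$ and $b=C\eps$. By~\eqref{eq:cs}, $\av{rr_-^\top}{\pi\one_{S^c}}=O(\eps)$. Combined with~\eqref{eq:block}, this gives $\av{rr_-^\top}{\pi}=\Delta+O(\eps)$. Substituting into~\eqref{eq:out} proves the lemma, and with it Theorem~\ref{thm:main}.
\end{proof}

\section{Proof of Theorem~\ref{thm:any}: Arbitrary systems}\label{app:any}
We take $\sigma=1$, and begin by bounding the error in the predicted Gramian.

\begin{lemma}\label{lem:gram}(\textbf{Gramian perturbation})
For any $A,A'$ and $t\ge2$, let $\nu=4\sqrt t\,\|(A-A')\bar G_{t-1}^{1/2}\|$. If $\nu<1$, then
\[
(1-\nu)^2\bar G_t(A')\preceq\bar G_t\preceq(1+\nu)^2\bar G_t(A').
\]
\end{lemma}
\begin{proof}
Let $\Delta=A-A'$, and let $x'_s$ be the trajectory of $A'$ driven by the same noise as $x_s$. Then $x_s-x_s'=\sum_{j=1}^{s-1}(A')^{s-1-j}\Delta x_j$. Fix a vector $u$, and measure scalar random sequences in the norm $(\sum_{s=1}^t\E f_s^2)^{1/2}$. The sequences $(u^\top x_s)$ and $(u^\top x_s')$ have squared norms $t\,u^\top\bar G_tu$ and $t\,u^\top\bar G_t(A')u$. In their difference, the term with index $j$ has squared norm at most
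\[
\|\Delta G_j\Delta^\top\|\;u^\top G_{t-j}(A')u\le\frac{t\,\|\Delta\bar G_{t-1}^{1/2}\|^2}{t-j}\cdot\frac{t\,u^\top\bar G_t(A')u}{j},
\]
because Gramians increase with time. The triangle inequality and the bound $\sum_{j=1}^{t-1}(j(t-j))^{-1/2}\le4$ finish the proof.
\end{proof}

In the rest of this appendix, $\eps=\sqrt{\kappa\gamma'}$. The hypothesis says that $\sqrt T\eps$ is small, and in particular $\gamma'\le\eps^2\le\eps/\sqrt T$.

\emph{Good trajectories.} Fix $t$, and put $z_s=\bar G_t^{-1/2}x_s$ and $\zeta_s=(z_s,w_s)$. Each linear form in $\zeta_s$ is a sum of independent centered variables with kurtosis at most $\kappa$, so its kurtosis is at most $3\kappa$. Hence $t^{-1}\sum_{s\le t}\zeta_s\zeta_s^\top$ satisfies the hypothesis of Lemma~\ref{lem:trim} with exponent $2$ and $B=\sqrt{3\kappa}$. By independence, $t^{-1}\sum_{s\le t}w_sw_s^\top$ satisfies it with $B=\sqrt{\kappa/t}$. Apply the lemma to both, across the $N$ trajectories, with $k=6\gamma'N$. The failure probability over all $t$ is at most $6Te^{-k}\le\delta$.

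Intersect the two good sets and remove the corrupted trajectories. This gives a set $S$ with $\df(S)\le\alpha$ such that, for all $h$ supported on $S$ with $\df(h)\le3\alpha$,
\begin{equation}\label{eq:traj}
\av{\zeta\zeta^\top}{h}=I+O(\eps),\qquad\av{ww^\top}{h}=I+O(\eps/\sqrt t).
\end{equation}

\emph{One round.} Let $e_t=\|(A-A_t)\bar G_t^{1/2}\|$, with $e_0=0$. Put $\nu=4\sqrt t\,e_{t-1}$, and suppose that $\eps+\nu$ is below a small universal constant. The conclusion of Lemma~\ref{lem:gram} holds for $A'=A_{t-1}$; for $t=1$ both matrices equal $I$. Since $S$ is feasible for the first trimming, we get $\av{zz^\top}{p}\preceq(1+C(\eps+\nu))I$.

Consider an inner iteration, and put $\Theta=(A-A')\bar G_t^{1/2}$, $e=\|\Theta\|$ and $\pi=pp'$. On $S$ we have $r=w+\Theta z$. By~\eqref{eq:traj} and $\eps e\le\eps^2+e^2$, it follows that $\av{rr^\top}{h}=I+O(\eps/\sqrt t+e^2)$ for the same weights $h$. The set $S$ is also feasible for the second trimming, so~\eqref{eq:budget} gives
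\[
\|\av{zz^\top}{\pi\one_{S^c}}\|\le C(\eps+\nu),\qquad\|\av{rr^\top}{\pi\one_{S^c}}\|\le C(\eps/\sqrt t+e^2).
\]
The update replaces $\Theta$ by
\[
\Theta_+=\Big(-\av{wz^\top}{\pi\one_S}+\Theta\av{zz^\top}{\pi\one_{S^c}}-\av{rz^\top}{\pi\one_{S^c}}\Big)\av{zz^\top}{\pi}^{-1}.
\]
Using $\av{zz^\top}{\pi}\succeq I/2$ and~\eqref{eq:cs}, we find
\[
\|\Theta_+\|\le C\Big(\eps+e\sqrt{\eps+\nu}+\sqrt{(\eps+\nu)\eps/\sqrt t}\Big)\le\frac e2+C\big(\eps+\sqrt{\eps e_{t-1}}\big).
\]
Since $\bar G_{t-1}\succeq I$ for $t\ge2$, the initial value of $e$ is at most $\sqrt T(1+a)^{T+1}$. Also $\eps\ge N^{-1/2}$. After the prescribed number of iterations we therefore have $e_t\le C_1(\eps+\sqrt{\eps e_{t-1}})$, for a universal $C_1\ge1$.

\emph{Induction.} If $e_{t-1}\le4C_1^2\eps$, then $\nu\le16C_1^2\sqrt T\eps$, which is small when $c$ is small. The bound just proved then gives $e_t\le4C_1^2\eps$. Taking $t=T$ proves the theorem. \qed

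\section{Proof of Theorem~\ref{thm:stat}: Unlimited computation}\label{app:stat}
Take $\sigma=1$, and work on the event of Lemma~\ref{lem:good}. Apply Lemma~\ref{lem:quad}, separately for even and odd $t$, to the matrices
\[
Y=\frac12\begin{pmatrix}0&ww_-^\top\\w_-w^\top&0\end{pmatrix}.
\]
By independence and isotropy, we may take $s=2$, $B=1$, $k=6\gamma n$ and $Q=\gamma^{-1/2}$. The added failure probability is at most $\delta/2$.

For unit vectors $u,v$, the choice $V=\frac12(v,u)(v,u)^\top$ gives $\tr(UY)=\frac12v^\top ww_-^\top u$. Hence, outside a set of $C\gamma n$ indices, each number $v^\top ww_-^\top u$ has magnitude at most $2Q$, and their sum has magnitude at most $C\sqrt\gamma n$. Intersect with $S$, and let $m=\lceil C\gamma n\rceil$ for a large enough $C$. We obtain a set $S_{uv}\subseteq S$ of size $n-m$ such that every $J\subseteq S_{uv}$ of size $n-2m$ satisfies $|v^\top\av{ww_-^\top}{J}u|\le C\sqrt\gamma$. For any $A'$, with $\Delta=A-A'$, Lemma~\ref{lem:good} then gives
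\begin{equation}\label{eq:dir}
\big|v^\top\av{rr_-^\top}{J}u-v^\top\Delta u\big|\le b:=C\big(\sqrt\gamma+\sqrt\eps\|\Delta\|+\|\Delta\|^2\big).
\end{equation}

Let $y_1\le\dots\le y_n$ be the observed values of $v^\top rr_-^\top u$, and let $g_1\le\dots\le g_{n-m}$ be those on $S_{uv}$. Since $y_j\le g_j\le y_{j+m}$,
\[
\sum_{j=1}^{n-2m}g_j\le\sum_{j=m+1}^{n-m}y_j\le\sum_{j=m+1}^{n-m}g_j .
\]
Both outer sums are covered by~\eqref{eq:dir}. As $\Phi(\tilde A)=1+O(\eps)$, the statistic $\mu_{uv}=\sum_{j=m+1}^{n-m}y_j/(n\Phi(\tilde A))$ is within $Cb$ of $v^\top\Delta u$.

Choose $\hat\Delta$ to minimize $\max|v^\top\hat\Delta u-\mu_{uv}|$, where $u,v$ range over a $1/4$-net of the unit sphere. The spectral norm is at most twice the maximum of the bilinear form over this net, so $\|\hat\Delta-\Delta\|\le Cb$. While $\|\Delta\|=O(\eps)$ and $\eps\le c$, the new estimate $A'+\hat\Delta$ thus has error at most $C\sqrt\gamma+\|\Delta\|/2$. Start from the output of Theorem~\ref{thm:main} and repeat $\lceil\log_2n\rceil$ times. The error remains $O(\eps)$ throughout and ends below $C\sqrt\gamma$. \qed

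\section{Proofs of Theorem~\ref{thm:hard} and Proposition~\ref{prop:ld}: Hardness}\label{app:hard}
\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{The test.} Assign $T+2\le3T$ samples $z_0,\dots,z_{T+1}$ to each trajectory, and put $\vartheta=\theta/(1+\theta/2)$. For $t\ge1$, replace $z_t$ by $\sqrt{\vartheta/\theta}\,z_t+\sqrt{1-\vartheta/\theta}\,g_t$, with fresh standard Gaussian vectors $g_t$. This preserves $H_0$, and changes $\theta$ to $\vartheta$ in~\eqref{eq:psv}. Split $z_t=(a_t,b_t)$ into halves, and give the estimator the states
\[
x_t=(a_t,b_{t-1}),\qquad1\le t\le T+1 .
\]
Declare $H_1$ if $\|\hat A\|>\theta/6$. Under $H_0$, the data follow~\eqref{eq:sys} with $A=0$ and standard Gaussian noise, so the test errs with probability at most $\delta\le1/20$.

\emph{A comparison system.} Under $H_1$, write $\xi=(\xi_1,\xi_2)$ and $s=\|\xi_1\|^2$. This variable has mean $1/2$ and variance $1/(2d+4)$. Except with probability $1/32$, we have $|s-1/2|\le4/\sqrt d\le1/4$. Fix such a $\xi$, and define
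\[
\theta'=\frac{\vartheta}{1-\vartheta s}=\frac{\theta}{1+\theta(1/2-s)},\qquad B=-\theta'\xi_2\xi_1^\top,\qquad A=\begin{pmatrix}0&0\\B&0\end{pmatrix}.
\]
Then $8\theta/9\le\theta'\le8\theta/7$ and $|\theta'-\theta|\le5\theta^2/\sqrt d\le5\rho$. Also $A^2=0$, and $\|A\|=\theta'\sqrt{s(1-s)}$ lies in $[\theta/3,1/2]$.

Let $\beta,\beta'$ be independent $\mathrm{Bernoulli}(\rho)$ variables, and define the Gaussian mixtures
\[
P_1=\E_\beta\,\cN\big(0,I+\vartheta(\beta/\rho-1)\xi_1\xi_1^\top\big),\qquad P_2=\E_{\beta'}\,\cN\big(0,I+\theta'(\beta'/\rho-1)\xi_2\xi_2^\top\big).
\]
The noise law $P_1\otimes P_2$ is centered and has covariance $I$. Given $\beta$ and $\beta'$, its projection on a unit vector $v$ is Gaussian with variance at most $1+(8\theta/(7\rho))\max\{\beta,\beta'\}$. By~\eqref{eq:theta} and $K\ge2$,
\[
\|v^\top w\|_{L_q}^2\le\sqrt3\,\big(1+3\theta\rho^{2/q-1}\big)\le\sqrt3\,(1+3K^2/16)\le K^2 .
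\]
So the estimator's guarantee applies to this system. Let $\mathbb P$ be the law of its trajectories, and let $\mathbb Q$ be the law of the constructed data given $\xi$.

\emph{Comparing the laws.} Put $e_t=b_t-Ba_t$. The noise vectors corresponding to $A$ are $w_0=(a_1,b_0)$ and $w_t=(a_{t+1},e_t)$. Under both laws, a trajectory is described by the independent blocks
\[
b_0,\quad(a_1,e_1),\ \dots,\ (a_T,e_T),\quad a_{T+1}.
\]
The last block has law $P_1$ in both cases.

Consider a middle block. Under $\mathbb P$, it has law $P_1\otimes P_2$, with independent labels $(\beta,\beta')$. Under $\mathbb Q$, give it the labels $(\beta_t,\beta_t)$. The relative entropy between the laws of the labels is the binary entropy of $\rho$, which is at most $\rho\log(e/\rho)$.

Given labels $(0,0)$, the vector $z_t$ has covariance $I-\vartheta\xi\xi^\top$ under $\mathbb Q$. Gaussian conditioning shows that $\E[b_t\mid a_t]=Ba_t$, and that $e_t$ is independent of $a_t$ with covariance $I-\theta'\xi_2\xi_2^\top$. The two conditional laws therefore coincide.

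Given labels $(1,1)$, they differ only in the conditional law of $y=\xi_2^\top e_t/\|\xi_2\|$ given $a_t$. Let $h=1/\rho-1$. Under $\mathbb P$, this law is $\cN(0,\varsigma^2)$, where $\varsigma^2=1+\theta'(1-s)h$ lies between $1+\vartheta h/4$ and $1/\rho$. Under $\mathbb Q$, it is Gaussian with variance at least $1$, and $\E y^2\le(1+\|B\|^2)(1+\vartheta h)\le5\varsigma^2$. The conditional relative entropy is thus
\[
\frac12\Big(\log\frac{\varsigma^2}{\Var(y\mid a_t)}+\frac{\E y^2}{\varsigma^2}-1\Big)\le\frac12\log\frac1\rho+2 .
\]
By the chain rule, a middle block has relative entropy at most $C\rho\log(e/\rho)$. Its total variation distance is at most $2\rho$.

The block $b_0$ has law $P_2$ under $\mathbb P$, and the same law with $\theta$ in place of $\theta'$ under $\mathbb Q$. Given label $0$, the variances along $\xi_2$ are at least $1/2$ and differ by at most $5\rho$, so the relative entropy is at most $C\rho^2$. Given label $1$, their ratio lies in $[7/8,9/8]$. For this block, the relative entropy and (by Pinsker's inequality for label $0$) the total variation distance are at most $C\rho$.

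\emph{Conclusion.} Let $F$ be the event $\|\hat A-A\|>\theta/8$. Summing over the blocks gives $\KL(\mathbb Q\|\mathbb P)\le C_1n\rho\log(e/\rho)$ for a universal $C_1$. In case (a), we have $\mathbb P(F)\le\delta$, and the data-processing inequality yields
\[
\mathbb Q(F)\le\frac{\KL(\mathbb Q\|\mathbb P)+\log2}{\log(1/\delta)}\le\frac1{20}.
\]
In case (b), couple the two laws optimally, block by block. Each block enters at most two states. By Markov's inequality, the data sets differ in at most a fraction $\eta$ of the states with probability at least $19/20$. An adversary can draw the coupled data and substitute them whenever its budget allows. Hence $\mathbb Q(F)\le\delta+1/20\le1/10$.

Outside $F$, we have $\|\hat A\|\ge\theta/3-\theta/8>\theta/6$. The two error probabilities sum to at most $1/20+1/32+1/10<1/4$.
\end{proof}

\noindent\textbf{Unknown noise covariance.} In $P_1$ and $P_2$, let the labels be $\mathrm{Bernoulli}(\rho^2)$ and keep the Gaussian components unchanged. The covariance then lies between $I/2$ and $I$. Every unit projection has fourth moment at most $3(1+2\rho^2\cdot\rho^{-2})=9$, whatever the value of $\theta\le1/2$. In the comparison of $\mathbb Q$ with $\mathbb P$, only the relative entropy of the labels changes, and it is at most $C\rho\log(e/\rho)$ for each block. Case (a) follows as before, without~\eqref{eq:theta}.

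\begin{proof}[Proof of Proposition~\ref{prop:ld}]
Let $h_j$ be the orthonormal Hermite polynomials, and put $\phi_j=\E_{H_1}h_j(z_1^\top\xi)$ and $\Gamma=\theta(\beta_1/\rho-1)$. The odd coefficients vanish, and $\phi_{2j}=\E[\Gamma^j]\,(2j-1)!!/\sqrt{(2j)!}$. Since $\E\Gamma=0$, $\E\Gamma^2\le\theta^2/\rho$ and $|\Gamma|\le\theta/\rho$, we have $\phi_0=1$, $\phi_2=0$, and $|\phi_{2j}|\le\rho(\theta/\rho)^j$ for $j\ge2$.

For $f$ of degree at most $D$, expansion in Hermite polynomials gives $\E_{H_1}f=\E_{H_0}[f\mathcal L]$, where
\[
\mathcal L=\E_\xi\sum_{j_1+\dots+j_m\le D}\ \prod_{i=1}^m\phi_{j_i}h_{j_i}(z_i^\top\xi).
\]
Recall that $\E_{H_0}[h_j(z^\top\xi)h_l(z^\top\xi')]$ equals $(\xi^\top\xi')^j$ if $j=l$, and zero otherwise. For independent uniform $\xi,\xi'$ and $2j\le D$, we have $\E(\xi^\top\xi')^{2j}\le(D/d)^j$. Let $x=\theta^2D/(\rho^2d)$, which is at most $\lambda\le1/2$. Then
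\[
\E_{H_0}\mathcal L^2\le\Big(1+\sum_{j\ge2}\rho^2x^j\Big)^m\le\exp(2m\rho^2x^2)=e^{2\lambda^2}\le1+4\lambda^2 .
\]
As $\E_{H_0}\mathcal L=1$, the claim follows from Cauchy--Schwarz.
\end{proof}

\end{document}
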